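# Long-Memory Anchors and Delay-Scalable Multi-path Utility Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

The proximal algorithm of Lin and Shroff solves the multi-path utility maximization problem by tying each user's rates to an anchor, an exponential average of its past rates. We ask whether it can be made scalable in the delays, so that links ignore the delays and each user slows down only in proportion to its own. Among mixtures of exponential averages that forget at least polynomially fast, we determine exactly which anchors allow this. None of finite mean age does, even on two links, whereas power-law anchors do. For concave utilities on bounded sets, strictly feasible constraints and noise-free measurements, these anchors give global convergence to an exact optimum on every network, under arbitrary time-varying delays within each user's own bound. For any prescribed $\gamma<1$, the utility loss averaged over $N$ slots can be made $O(N^{-\gamma})$.

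## 1 Introduction

A network has $L$ links and $I$ users. User $i$ chooses a vector $x_i=(x_{ij})$ of rates on $J(i)$ paths. Its utility $f_i:\mathbb R^{J(i)}\to\mathbb R\cup\{-\infty\}$ is concave and upper semicontinuous, with a nonempty bounded domain $C_i$. We study

$$\max\ f(x)=\sum_i f_i(x_i)\qquad\text{subject to}\qquad \sum_{i,j}E^l_{ij}x_{ij}\le R_l,\quad l=1,\dots,L, \tag{1}$$

where $E^l_{ij}\ge0$. We write the constraints as $Ex\le R$ and assume throughout that some point of $\prod_iC_i$ satisfies them strictly. The set $\mathcal X^*$ of solutions and the set $\mathcal Q^*$ of optimal link prices are then nonempty and compact. The optimal value is $f^*$.

In the multi-path problem of Lin and Shroff [1], utility depends only on the total rate $\sum_jx_{ij}$, so $f$ is not strictly concave. They gave a distributed proximal algorithm, proved that it converges under synchronous operation, and proposed the asynchronous case for further study. In applications, the age of the available information differs widely between users.

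**Example 1.** In flow control, prices and rates travel along the paths. A link may be shared by users whose round-trip times differ by several orders of magnitude and change over time.

**Example 2.** In the fluid model of QoS routing in [1], problem (1) is a linear program. Link states are advertised infrequently and reach some sources much later than others.

**Example 3.** A user may recompute its rates at irregular times and hold them fixed in between.

One could tune all users for the largest delay. But nobody knows that delay, and a single distant user would slow down everyone. The established goal in congestion control is a *scalable* rule, in which each user's gains are inversely proportional to its own delay [5, 7].

We show that the existence of such a rule for the proximal algorithm is decided by how a user averages its own past. Section 2 gives the algorithm and a necessary and sufficient condition on that average. Sections 3–5 contain the proofs.

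## 2 The Distributed Algorithm

Given path prices $p$ and an anchor $\bar y$, the response of user $i$ is

$$\psi_i(p,\bar y)=\arg\max_x\Big\{f_i(x)-p^Tx-\frac{c_i}{2}|x-\bar y|^2\Big\}. \tag{2}$$

This is a proximal map, so it is a nonexpansive function of $\bar y-p/c_i$.

Time is slotted, and user $i$ has an integer delay bound $\tau_i\ge1$. Let $q_l(t)$ be the link prices and $\bar y_i(t)$ the anchors. An *admissible response* of user $i$ at slot $t$ is any vector

$$\psi_i\big(p,\bar y_i(t-d)\big),\qquad p_j=\sum_lE^l_{ij}\,q_l(t-d_{lj}),\qquad d,\,d_{lj}\in\{0,\dots,\tau_i\}.$$

The ages may be chosen afresh, even adversarially, each time a response is used. This covers all three examples. In Example 1, $\tau_i$ bounds the sum of the forward and backward delays on the user's own paths.

A *memory profile* is a probability measure $\nu$ on $(0,1]$. All users have the same profile, and user $i$ runs it on a time scale $T_i>0$.

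**Algorithm M.** For $t\le0$, set $q(t)=q^0\ge0$ and $\bar y_i(t)=y_{i,b}(t)=x_i^0\in C_i$ for all $b\in(0,1]$. At slot $t\ge1$:

- **M1)** Link $l$ sets
$$q_l(t)=\Big[q_l(t-1)+\alpha_l\Big(\sum_{i,j}E^l_{ij}x^l_{ij}(t)-R_l\Big)\Big]^+, \tag{3}$$
where the observed rate $x^l_{ij}(t)$ is coordinate $j$ of an admissible response of user $i$.

- **M2)** User $i$ sends at an admissible response $x_i(t)$. With an admissible response $z_i(t)$, which may equal $x_i(t)$, it sets
$$y_{i,b}(t)=\frac{T_i\,y_{i,b}(t-1)+b\,z_i(t)}{T_i+b},\qquad \bar y_i(t)=\int y_{i,b}(t)\,\nu(db). \tag{4}$$

Any sequence obeying these rules is a *run*. Algorithm A of [1], with one dual update per primal update and relaxation parameters $b/(T_i+b)$, is the case where $\nu$ is a point mass at $b$. There all ages equal 1, except that $z_i$ uses the new prices.

The links and the messages are the same as in [1]. The anchor is simply a weighted average of the user's own past:

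$$\bar y_i(t)=m_i(t)x_i^0+\sum_{k=0}^{t-1}\big(m_i(k)-m_i(k+1)\big)z_i(t-k),\qquad m_i(k)=\int(1+b/T_i)^{-k}\nu(db).$$

Let $S_l=\sum_{i,j}E^l_{ij}$ and $H_i=\sum_{l,j}E^l_{ij}$. In flow control, these count the paths through link $l$ and the hops on the paths of user $i$. The tuning rule for the positive parameters is

$$\alpha_lS_l\le1,\qquad T_i\ge\kappa\tau_i,\qquad c_i\ge H_iT_i. \tag{5}$$

We use two conditions on the profile, each required for all $u\in(0,1]$:

$$u\int_{(u,1]}\frac{\nu(db)}{b}\le M\,\nu(0,u], \tag{6}$$

$$\nu(0,u]\le Mu^\gamma. \tag{7}$$

We say that $\nu$ has *long memory* if (6) holds for some finite $M$. Condition (7) says that the initial point is forgotten at least polynomially fast. For $0<\gamma<1$, the power law $\nu_\gamma(db)=\gamma b^{\gamma-1}db$ satisfies both with $M=1/(1-\gamma)$.

We call the algorithm *stable* on a network if the distance from $(x(t),q(t))$ to $\mathcal X^*\times\mathcal Q^*$ has two properties. First, it tends to zero in every run. Second, its supremum over all slots and all choices of ages tends to zero as $(x^0,q^0)$ approaches $\mathcal X^*\times\mathcal Q^*$.

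**Proposition 1.** *Let $\nu$ satisfy (6) and (7) with $0<\gamma<1$. There are constants $\kappa$ and $C$, depending only on $M$ and $\gamma$, such that Algorithm M is stable on every network (1), for all delay bounds $\tau_i$, whenever (5) holds. Moreover, fix $(x^*,q^*)\in\mathcal X^*\times\mathcal Q^*$ and let*

$$V=\sum_l\frac{(q_l^0-q_l^*)^2}{\alpha_l}+\sum_ic_iT_i^\gamma|x_i^0-x_i^*|^2.$$

*Then, in every run and for every $N\ge1$,*

$$f^*-\frac1N\sum_{t=1}^Nf(x(t))\le\frac{CV}{N^\gamma}+\frac CN\sum_l\frac{(q_l^*)^2}{\alpha_l}, \tag{8}$$

$$\sum_l\alpha_l\Big(\Big[\frac1N\sum_{t=1}^N(Ex(t))_l-R_l\Big]^+\Big)^2\le\frac{CV}{N^{1+\gamma}}. \tag{9}$$

With equality in (5), user $i$ contributes $\kappa^{1+\gamma}H_i\tau_i^{1+\gamma}|x_i^0-x_i^*|^2$ to $V$. Thus each delay multiplies only its own user's initial error.

Problem (1) usually has many solutions. The power law selects one, and the choice does not depend on the actual ages.

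**Proposition 2.** *In Proposition 1, let $\nu=\nu_\gamma$. Then in every run $x(t)$ converges to the point of $\mathcal X^*$ that minimizes $\sum_ic_iT_i^\gamma|x_i-x_i^0|^2$.*

Without long memory, no choice of the proportionality constants works.

**Proposition 3.** *Suppose that $\nu$ does not have long memory. Fix any $\kappa_1,\kappa_2,\kappa_3>0$ and use the rule*

$$\alpha_l=\kappa_1/S_l,\qquad T_i=\kappa_2\tau_i,\qquad c_i=\kappa_3H_i\tau_i.$$

*Then Algorithm M is not stable on some two-link flow control network with constant delays. This network has one two-path user, utilities that are strictly concave in the total rate, and a unique optimal pair $(x^*,q^*)$.*

Consequently, **among profiles satisfying (7) for some $M$ and some $\gamma>0$, rule (5) is stable on all networks for some $\kappa$ if and only if the profile has long memory.**

The mean age of the averaging weights is $\sum_{k\ge1}m_i(k)=T_i\int b^{-1}\nu(db)$. If it is finite, then $\nu(0,u]/u\to0$ as $u\to0$, and (6) fails. Proposition 3 therefore covers the anchor of [1] and every finite mixture of such anchors.

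The intuition is that a link and an exponential anchor form a loop of two integrators. A nearby user on a heavily shared link then creates a slow, almost undamped oscillation, which distant users can amplify. A power-law anchor acts as an integrator of order $\gamma<1$. It provides damping on every time scale, including those of users it knows nothing about.

## 3 Proof of Proposition 1

We take $\kappa\ge1$. The symbol $\lesssim$ hides a factor depending only on $M$ and $\gamma$, and in particular not on $\kappa$. Write $\Delta u(t)=u(t)-u(t-1)$ and $p_i(q)=(\sum_lE^l_{ij}q_l)_j$. Unmarked integrals are with respect to $\nu(db)$. In expressions for user $i$, we put $\beta=b/T_i\le1$, so that (4) reads

$$\Delta y_{i,b}(t)=\beta\big(z_i(t)-y_{i,b}(t)\big).$$

The state is $\xi=(q,y)$, where $y=(y_{i,b})$. We use the Hilbert norms

$$\|q\|^2=\sum_l\frac{q_l^2}{\alpha_l},\qquad \|y\|^2=\sum_ic_i\int\frac{|y_{i,b}|^2}{\beta},\qquad \|\xi\|^2=\|q\|^2+\|y\|^2,$$

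and $\|\zeta\|_c^2=\sum_ic_i\int|\zeta_{i,b}|^2$. The state itself may have infinite norm. However, $y_{i,b}(t)\in C_i$ and the $C_i$ are bounded, so the *speed* $r(t)=\|\Delta\xi(t)\|$ is a bounded sequence.

### 3.1 Preliminaries

Let $\tilde x_i(t)=\psi_i(p_i(q(t)),\bar y_i(t))$ be the response to current information, and let $\zeta_{i,b}=\tilde x_i-y_{i,b}$. Define $g_l(t)$ so that the expression inside $[\cdot]^+$ in (3) equals $q_l(t)+\alpha_lg_l(t)$. With $\partial$ denoting supergradients, at each slot

$$p_i(q)+c_i(\tilde x_i-\bar y_i)\in\partial f_i(\tilde x_i),\qquad g\le0,\qquad g^Tq=0. \tag{10}$$

The algorithm can be written as

$$\Delta\xi=-a+\phi,\qquad a_q=\alpha(R-E\tilde x+g),\qquad (a_y)_{i,b}=-\beta\zeta_{i,b}, \tag{11}$$

where $\alpha=\operatorname{diag}(\alpha_l)$. The delays appear only in

$$(\phi_q)_l=\alpha_l\sum_{i,j}E^l_{ij}(x^l_{ij}-\tilde x_{ij}),\qquad(\phi_y)_{i,b}=\beta(z_i-\tilde x_i).$$

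Let $\delta$ denote the difference between the values at two slots. By (10), $\delta g^T\delta q\ge0$, so $\langle\delta a_q,\delta q\rangle\ge-\delta q^TE\,\delta\tilde x$. By (10) and concavity,

$$\langle\delta a_y,\delta y\rangle=\|\delta\zeta\|_c^2-\sum_ic_i\,\delta(\tilde x_i-\bar y_i)^T\delta\tilde x_i\ge\|\delta\zeta\|_c^2+\delta q^TE\,\delta\tilde x.$$

Adding the two inequalities gives, for $t,t'\ge1$,

$$\langle a(t)-a(t'),\xi(t)-\xi(t')\rangle\ge\|\zeta(t)-\zeta(t')\|_c^2. \tag{12}$$

To compare with the optimum, define

$$F(x)=f^*-f(x)-q^{*T}(R-Ex),\qquad G=F(\tilde x)-q^{*T}g,\qquad \Pi=\sum_ic_i(\tilde x_i-\bar y_i)^T(\tilde x_i-x_i^*).$$

Both $F$ and $G$ are nonnegative. The supergradient inequality from (10), together with $q^T(R-Ex^*)\ge0$, gives

$$f(\tilde x)+q^T(R-E\tilde x)\ge f^*+\Pi,\qquad\text{and hence}\qquad\langle a_q,q-q^*\rangle\ge G+\Pi. \tag{13}$$

Finally, set $\sigma=(1+\gamma)/2$ and $W(N)=\sum_{t=1}^Nt^\sigma r(t)^2$. Our goal is to bound $W$. The first lemma shows that the delay errors are a small fraction of the speed.

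**Lemma 4.** *There are numbers $\epsilon_i(t)$ such that the arguments $(p,\bar y)$ of any admissible response at slot $t$ satisfy*

$$|\bar y-\bar y_i(t)|+|p-p_i(q(t))|/c_i\le\epsilon_i(t).$$

*In particular, the response is within $\epsilon_i(t)$ of $\tilde x_i(t)$. With $e(t)^2=\sum_i(c_i/T_i)\epsilon_i(t)^2$:*

1. *$\|\phi_q\|$, $\|\phi_y\|$ and $\|\alpha E(x-\tilde x)\|$ are each at most $e$.*
2. *$\sum_{t\le N}t^\sigma e(t)^2\lesssim\kappa^{-2}W(N)$.*
3. *$\sum_ic_i\epsilon_i(t)^2\le\sqrt2\,e(t)\sum_{k\le t}r(k)$.*

*Proof.* For $v\in\mathbb R^L$, let $|v|_i^2=\sum_{l,j}E^l_{ij}v_l^2$. By (5) and Cauchy–Schwarz,

$$\sum_i|v|_i^2\le\|v\|^2,\qquad\sum_j\Big(\sum_lE^l_{ij}|v_l|\Big)^2\le H_i|v|_i^2. \tag{14}$$

Put $r_i=|\Delta q|_i+(c_i\int|\Delta y_{i,b}|^2/\beta)^{1/2}$, so that $\sum_ir_i^2\le2r^2$. Since $1/\beta\ge T_i$ and $H_i\le c_i/T_i$, telescoping shows that we may take

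$$\epsilon_i(t)=(c_iT_i)^{-1/2}\sum_{k=m+1}^tr_i(k),\qquad m=\max(0,t-\tau_i).$$

For part 1, $\|\phi_q\|^2\le\sum_l\alpha_lS_l\sum_{i,j}E^l_{ij}\epsilon_i^2\le\sum_iH_i\epsilon_i^2\le e^2$. The same computation applies to $\alpha E(x-\tilde x)$. The bound on $\phi_y$ follows from $\beta\le1/T_i$.

For part 2, note that $t^\sigma\sum_{k=m+1}^tk^{-\sigma}\le(t-t^\sigma m^{1-\sigma})/(1-\sigma)\le\tau_i/(1-\sigma)$. Hence

$$t^\sigma e(t)^2\le\sum_i\frac{\tau_i}{(1-\sigma)T_i^2}\sum_{k=m+1}^tk^\sigma r_i(k)^2.$$

On summing over $t$, each $k$ occurs at most $\tau_i$ times for user $i$, and $\tau_i/T_i\le1/\kappa$.

For part 3, apply the Cauchy–Schwarz and Minkowski inequalities to $c_i\epsilon_i^2\le(c_i/T_i)^{1/2}\epsilon_i\sum_{k\le t}r_i(k)$. ∎

Next fix a horizon $N$. Averages with $\beta\le1/N$ move slowly on this horizon, so we compare them with their initial values. Let $y^N_{i,b}=x_i^*$ if $\beta>1/N$, and $y^N_{i,b}=x_i^0$ otherwise. Put $\eta(t)=\xi(t)-(q^*,y^N)$ and

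$$V_N=\|q^0-q^*\|^2+\sum_ic_i|x_i^0-x_i^*|^2\int\min(N,1/\beta),\qquad U_N=V_N+\Big(\sum_{t\le N}e(t)\Big)^2.$$

By (7), $\int\min(N,1/\beta)\le\int_0^NM(T_i/t)^\gamma dt\lesssim T_i^\gamma N^{1-\gamma}$. Lemma 4 and Cauchy–Schwarz then give

$$U_N\lesssim VN^{1-\gamma}+\kappa^{-2}N^{1-\sigma}W(N). \tag{15}$$

**Lemma 5.** $\displaystyle\max_{0\le t\le N}\|\eta(t)\|^2+\sum_{t=1}^N\big(\|\zeta(t)\|_c^2+G(t)\big)\lesssim U_N$.

*Proof.* By the definitions,

$$\langle a_y,\eta_y\rangle=\|\zeta\|_c^2-\Pi+\sum_ic_i\int_{\beta\le1/N}\zeta_{i,b}^T(x_i^0-x_i^*).$$

The last term has absolute value at most $\|\zeta\|_c(V_N/N)^{1/2}$. Therefore

$$\langle a_y,\eta_y\rangle\ge\tfrac12\|\zeta\|_c^2-\Pi-V_N/(2N). \tag{16}$$

Combine $\Delta\|\eta\|^2\le2\langle\Delta\xi,\eta\rangle$ with (11), (13) and (16) to obtain

$$\Delta\|\eta\|^2+\|\zeta\|_c^2+2G\le V_N/N+3e\|\eta\|.$$

Since $\|\eta(0)\|^2\le V_N$, summation bounds each of the two terms in the lemma by $2V_N+3\max_t\|\eta(t)\|\sum_te(t)$. Solving this inequality for the maximum proves the claim. ∎

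The next lemma is the only place where long memory is used.

**Lemma 6.** *For $N\ge8$,*

$$\sum_{N/4<t\le N/2}r(t)^2\lesssim\sum_{N/8<t<N}e(t)^2+\frac{U_N}{N}.$$

*Remark.* Lemma 4 bounds the delay errors by the speed, and Lemma 6 bounds the speed by the errors. The constant here is independent of the network, which rules out resonance on every time scale.

*Proof.* Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that vanishes outside $(1/8,1)$ and equals 1 on $[1/4,1/2]$. Let $\chi(t)=\chi_0(t/N)$. Sequences multiplied by $\chi$ or $\Delta\chi$ are extended by zero to $\mathbb Z$. Put

$$X^2=\sum_t\chi^2r^2,\qquad Y^2=\sum_t\chi^2e^2+U_N/N.$$

It suffices to prove $X^2\lesssim Y(X+Y)$.

We have $\|a\|\le r+2e$. By Lemma 5, both $\|\eta(t)\|$ and $r(t)$ are $\lesssim U_N^{1/2}$ for $t\le N$. Consequently,

$$\sum_{t=1}^N\Big(\frac{\chi}{N}+\frac1{N^2}\Big)\|a\|\,\|\eta\|\lesssim Y(X+Y). \tag{17}$$

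*Step 1: half a derivative of $\zeta$.* Define

$$\Lambda u(t)=\sum_{t'\ne t}\frac{u(t)-u(t')}{(t-t')^2}.$$

For $|\omega|\le\pi$, the Fourier symbol of $\Lambda$ is $\pi|\omega|-\omega^2/2$. It is comparable to $|\omega|$ and to $|1-e^{-\mathrm i\omega}|$. Also $|\Lambda\chi|\lesssim1/N$, because $|2\chi(t)-\chi(t+k)-\chi(t-k)|\lesssim\min(1,k^2/N^2)$.

For Hilbert-valued sequences $u$ and $v$, symmetry gives

$$\frac12\sum_{t\ne t'}\chi(t)\chi(t')\frac{\langle u(t)-u(t'),v(t)-v(t')\rangle}{(t-t')^2}=\sum_t\langle\chi u,\Lambda(\chi v)\rangle-\sum_t\chi\,(\Lambda\chi)\langle u,v\rangle.$$

Sum (12) with these nonnegative weights, and apply the identity to the pairs $(a,\eta)$ and $(\zeta,\zeta)$. The terms containing $\Lambda\chi$ are bounded by (17) and Lemma 5. Thus

$$\sum_t\langle\chi\zeta,\Lambda(\chi\zeta)\rangle_c-\sum_t\langle\chi a,\Lambda(\chi\eta)\rangle\lesssim Y(X+Y).$$

By (11),

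$$\chi a=\big[\chi\phi+(\Delta\chi)\,\eta(\cdot-1)\big]-\Delta(\chi\eta).$$

The bracket has $\ell^2$ norm $\lesssim Y$. Moreover, $\|\Lambda(\chi\eta)\|_{\ell^2}\lesssim\|\Delta(\chi\eta)\|_{\ell^2}\lesssim X+Y$. Finally, $\sum_t\langle\Delta(\chi\eta),\Lambda(\chi\eta)\rangle\ge0$, since $\operatorname{Re}(1-e^{-\mathrm i\omega})\ge0$. We conclude that

$$\sum_t\langle\chi\zeta,\Lambda(\chi\zeta)\rangle_c\lesssim Y(X+Y). \tag{18}$$

*Step 2: the speed of the anchors.* Fix a user $i$, and set

$$u_b=\chi\zeta_{i,b},\qquad h_b=(\Delta\chi)\,\zeta_{i,b}(\cdot-1),\qquad d=\chi(z_i-\tilde x_i).$$

By (4),

$$\Delta u_b+\beta u_b=\chi\Delta\tilde x_i+h_b-\beta d.$$

The first term on the right does not depend on $b$. Subtracting the equations for $b$ and $b'$ and taking Fourier transforms gives

$$(1-e^{-\mathrm i\omega}+\beta)\hat u_b=(1-e^{-\mathrm i\omega}+\beta')\hat u_{b'}+\hat h_b-\hat h_{b'}-(\beta-\beta')\hat d.$$

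Let $\Omega=|\omega|+1/N$. If $\beta'\le\Omega<\beta$, it follows that

$$\beta|\hat u_b|^2\le\frac4\beta\big(4\Omega^2|\hat u_{b'}|^2+|\hat h_{b'}|^2+|\hat h_b|^2\big)+4\beta|\hat d|^2.$$

Condition (6) gives $\nu\{\beta'\le\Omega\}>0$ and $\int_{\beta>\Omega}\beta^{-1}\le M\,\nu\{\beta'\le\Omega\}/\Omega$. Average the last display over $\{\beta'\le\Omega\}$ and integrate it over $\{\beta>\Omega\}$. On $\{\beta\le\Omega\}$, use $\beta|\hat u_b|^2\le\Omega|\hat u_b|^2$. The result is

$$\int\beta|\hat u_b|^2\lesssim\Big(|\omega|+\frac1N\Big)\int|\hat u_b|^2+N\int|\hat h_b|^2+\frac{|\hat d|^2}{T_i}.$$

Multiply by $c_i$, sum over $i$ and integrate over $\omega$. Parseval's identity, (18) and Lemma 5 give $\sum_t\chi^2\|a_y\|^2\lesssim Y(X+Y)$. By (11),

$$\sum_t\chi^2\|\Delta y\|^2\lesssim Y(X+Y). \tag{19}$$

*Step 3: the speed of the prices.* Consider the dual function

$$D(q,y)=R^Tq+\sum_i\max_x\Big\{f_i(x)-p_i(q)^Tx-\frac{c_i}2\int|x-y_{i,b}|^2\Big\},$$

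and write $D(t)=D(q(t),y(t))$. The maximizers are $\psi_i(p_i(q),\bar y_i)$. Using $\tilde x(t)$ as a trial point, and then (10), we get

$$D(q',y(t))\ge D(t)+\langle a_q(t),q'-q(t)\rangle\qquad\text{for all }q'\ge0. \tag{20}$$

The maximizers $x_i'$ for $D(q(t-1),y(t))$ are admissible responses at slot $t$, so $|x_i'-z_i|\le2\epsilon_i$. Using them as trial points in $D(t-1)$ gives

$$\begin{aligned}D(q(t-1),y(t))-D(t-1)&\le\sum_ic_i\int\Big[(x_i'-y_{i,b}(t))^T\Delta y_{i,b}+\tfrac12|\Delta y_{i,b}|^2\Big]\\&\le\tfrac32\|\Delta y\|^2+2e\|\Delta y\|.\end{aligned}$$

Together with (20) for $q'=q(t-1)$, this yields

$$\|\Delta q\|^2\le D(t-1)-D(t)+\tfrac32\|\Delta y\|^2+3er. \tag{21}$$

We also need two-sided control of $D(t)$. Since $D(q^*,y)\le f^*$, (20) gives $D(t)-f^*\le\langle a_q,\eta_q\rangle$. By (13) and (16),

$$D(t)-f^*\ge\Pi-\tfrac12\|\zeta\|_c^2\ge-\langle a_y,\eta_y\rangle-V_N/(2N).$$

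Hence $|D(t)-f^*|\le\|a\|\|\eta\|+U_N/N$. Summation by parts and (17) now give

$$\sum_t\chi(t)^2\big(D(t-1)-D(t)\big)=\sum_{t=1}^{N-1}\big(\chi(t+1)^2-\chi(t)^2\big)\big(D(t)-f^*\big)\lesssim Y(X+Y).$$

Multiply (21) by $\chi^2$, sum over $t$, and use (19). This proves $X^2\lesssim Y(X+Y)$. ∎

### 3.2 The Main Proof

*Bounding the speed.* Let $W_n=W(2^n)$ and $\mu=2^{\sigma-\gamma}\in(1,2)$. Apply Lemma 6 with $N=2^{n+2}$, and use Lemma 4 and (15). For $n\ge1$,

$$W_{n+1}\le W_n+C_1\kappa^{-2}W_{n+2}+C_1V\mu^n,$$

where $C_1$ depends only on $M$ and $\gamma$. Lemma 5 and (15) with $N=2$ give $W_1\lesssim V+\kappa^{-2}W_1$. We can therefore choose $\kappa$ and $C_2$, depending only on $M$ and $\gamma$, so that

$$W_1\le C_2V\qquad\text{and}\qquad1+16C_1\kappa^{-2}\le(1+\mu)/2.$$

For $\varepsilon>0$, let $w_n=\mu^n+\varepsilon4^n$ and $B=\sup_{n\ge1}W_n/w_n$. This supremum is finite because $r$ is bounded. Since $w_{n+2}\le16w_n$ and $w_{n+1}\ge\mu w_n$, the recursion gives

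$$B\le\max\Big\{C_2V,\ \frac{1+\mu}{2\mu}B+C_1V\Big\}.$$

Thus $B\lesssim V$ uniformly in $\varepsilon$. Letting $\varepsilon\to0$, we obtain

$$W(N)\lesssim VN^{\sigma-\gamma}\qquad\text{for all }N\ge1. \tag{22}$$

By Lemma 4, (15) and Cauchy–Schwarz, it follows that

$$\|a(t)\|^2+e(t)^2\lesssim Vt^{-\gamma},\qquad U_N+\Big(\sum_{t\le N}r(t)\Big)^2\lesssim VN^{1-\gamma}. \tag{23}$$

*Stability.* Fix the network and its parameters. Take any sequence of slots, possibly from different runs, along which $\|a\|\to0$. We claim that $(\tilde x,q)$ approaches $\mathcal X^*\times\mathcal Q^*$ along this sequence.

For every $u>0$,

$$|\tilde x_i-\bar y_i|\le\operatorname{diam}(C_i)\,\nu(0,u]+\big(T_i/(c_iu)\big)^{1/2}\|a\|,$$

so $\tilde x_i-\bar y_i\to0$. Let $x^s$ be a strictly feasible point. Comparing $\tilde x$ with $x^s$ in (2) bounds $q^TE(\tilde x-x^s)$ above by a constant. Also $q^T(R-E\tilde x)=\langle a_q,q\rangle$. Hence

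$$q^T(R-Ex^s)\le\text{const}+\|a\|\|q\|,$$

and $q$ stays bounded. By (10) and (11), every limit point $(x,q)$ satisfies $E^Tq\in\partial f(x)$, $q\ge0$, $Ex\le R$ and $q^T(R-Ex)=0$. These are the optimality conditions for (1), which proves the claim.

By (23), $\|a(t)\|+e(t)$ tends to zero as $t\to\infty$. It also tends to zero uniformly in $t$ as $V\to0$. Since $|x_i-\tilde x_i|\le\epsilon_i$, both parts of stability follow.

*The rates.* Summing (11) gives

$$\alpha\sum_{t\le N}(Ex(t)-R)=\alpha\sum_{t\le N}g(t)+\rho,\qquad\|\rho\|\le\|q(N)-q^0\|+2\sum_{t\le N}e(t).$$

By Lemma 5 and (23), $\|\rho\|^2\lesssim VN^{1-\gamma}$. Since $g\le0$, this proves (9). The same identity gives

$$\sum_{t\le N}\big(f^*-f(x)\big)=\sum_{t\le N}G+\sum_{t\le N}\big(F(x)-F(\tilde x)\big)-\langle q^*,\rho\rangle. \tag{24}$$

By Lemma 4, the optimality condition for $x_i(t)$ provides a supergradient of $f_i$ at $x_i(t)$ within $2c_i\epsilon_i$ of $p_i(q)+c_i(\tilde x_i-\bar y_i)$. Using (14), we get

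$$\begin{aligned}F(x)-F(\tilde x)&\le\sum_i\epsilon_i\big(|p_i(q-q^*)|+c_i|\tilde x_i-\bar y_i|+2c_i\epsilon_i\big)\\&\le e\|\eta\|+\|\zeta\|_c^2+3\sum_ic_i\epsilon_i^2.\end{aligned}$$

By part 3 of Lemma 4, Lemma 5 and (23), both sums on the right of (24) are $\lesssim VN^{1-\gamma}$. The last term is at most $\|q^*\|^2+\|\rho\|^2$. This proves (8). ∎

## 4 Proof of Proposition 2

In this section, constants may depend on the network and the run. Let $x^*$ be the point named in the proposition, and fix $q^*\in\mathcal Q^*$. We first show that the slow averages approach $x^*$, and then that the rates stay close to them.

Put

$$v_{i,b}(t)=y_{i,b}(t)-x_i^*-(1+\beta)^{-t}(x_i^0-x_i^*).$$

Then $v(0)=0$ and $\Delta v_{i,b}=\beta(z_i-x_i^*-v_{i,b})$. Therefore

$$\begin{aligned}\tfrac12\Delta\|v\|^2\le\langle\Delta v,v\rangle&\le\sum_ic_i\int(z_i-x_i^*-v_{i,b})^T(z_i-x_i^*)\\&=\Pi+O(e)+\sum_ic_im_i(t)(x_i^0-x_i^*)^T(z_i-x_i^*).\end{aligned}$$

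The prices are bounded by Proposition 1, so (11) and (13) give $\frac12\Delta\|q-q^*\|^2\le-\Pi+O(e)$.

For $\nu_\gamma$ we have $m_i(t)\sim\Gamma(1+\gamma)(T_i/t)^\gamma$. The choice of $x^*$ implies

$$\sum_ic_iT_i^\gamma(x_i^0-x_i^*)^T(x_i-x_i^*)\le0\qquad\text{for all }x\in\mathcal X^*.$$

Since $z(t)$ approaches $\mathcal X^*$, the sum containing $m_i(t)$ is at most $o(t^{-\gamma})$. Add the two inequalities and sum over time. By (23), the errors $O(e)$ contribute $O(t^{(1-\gamma)/2})$. Hence

$$\|v(t)\|^2=o(t^{1-\gamma}). \tag{25}$$

Now fix a user and omit its index. Let $y^{[n]}$ be the $\nu$-average of $y_b$ over the band $2^{-n-1}<b\le2^{-n}$, whose mass is of order $2^{-n\gamma}$. In the rest of the proof, sums and maxima are over $N<t\le2N$.

By (22), $\sum r^2=O(N^{-\gamma})$. Jensen's inequality and $\Delta y_b=\beta(z-y_b)$ give

$$\sum|\Delta y^{[n]}|^2=O\big(2^{-n}(2^n/N)^\gamma\big),\qquad\sum|z-y^{[n]}|^2=O\big(2^{n}(2^n/N)^\gamma\big).$$

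Every sequence $w$ satisfies

$$\max|w|^2\le\frac1N\sum|w|^2+2\Big(\sum|w|^2\Big)^{1/2}\Big(\sum|\Delta w|^2\Big)^{1/2}.$$

For $w=y^{[n]}-y^{[n+1]}$ and $2^n\le N$, the right side is $O((2^n/N)^\gamma)$. Also $\max|z-y^{[0]}|^2=O(N^{-\gamma})$. Summing a geometric series, we find

$$\max|z-y^{[n]}|=O\big((2^n/N)^{\gamma/2}\big)\qquad\text{whenever }2^n\le N.$$

Fix $\theta\in(0,1)$, and for large $N$ choose $n$ with $\theta N/2<2^n\le\theta N$. The average of $v_b(t)$ over band $n$ has squared norm $O(2^{-n(1-\gamma)}\|v(t)\|^2)$, which tends to zero by (25). On the same band, $(1+\beta)^{-t}\le1/(\beta t)=O(\theta)$. Therefore

$$\limsup_{t\to\infty}|z(t)-x^*|=O(\theta^{\gamma/2}).$$

Let $\theta\to0$, and recall that $x(t)-z(t)\to0$. ∎

## 5 Proof of Proposition 3

Take two links, each of capacity $n+\frac12$. One *near* user, with $\tau_0=1$, may use either link. Each link also carries $n$ single-path *far* users with delay $\tau_1$. Every user has utility $2w-w^2/2$ of its total rate $w\in[0,2]$, and all path rates are nonnegative.

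At the unique optimum, both prices equal 1, each far user sends 1, and the near user sends $(\frac12,\frac12)$. Start the anchors there, with prices $q^0=(1+\delta,1-\delta)$ for a small $\delta>0$.

Write $m=0$ for the near user and $m=1$ for a far user. The rate sent, and observed by the links, at slot $t$ responds to $q(t-\tau_m)$ and $\bar y(t-1)$. The vector $z(t)$ responds to $q(t-\tau_m+1)$ and $\bar y(t-1)$. This is the timing of [1] with a constant feedback delay. We choose $n$ and $\tau_1$ below.

*The characteristic equation.* Suppose that the algorithm is stable on this network. For small $\delta$, no rate constraint and no price projection is then ever active.

Replace each variable by half the difference between its values on the two links. With $a_0=0$ and $a_1=1$, these bounded scalar sequences satisfy

$$z_m(t)=\frac{c_m\bar y_m(t-1)-q(t-\tau_m+1)}{a_m+c_m},\qquad x_m(t)=z_m(t)+\frac{\Delta q(t-\tau_m+1)}{a_m+c_m},$$

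$$\Delta q=\alpha(x_0+nx_1),\qquad\alpha=\frac{\kappa_1}{n+1}.$$

The curvature $a_0$ vanishes because the near user's utility does not depend on how it splits its rate.

For $|\lambda|<1$, put $s=1-\lambda$ and

$$Z(s)=\int\frac{s}{s+b}\,\nu(db),\qquad P_m(s)=a_m+c_m\big(s+\lambda Z(T_ms)\big).$$

The transfer function from $z_m$ to $\bar y_m$ is $1-Z(T_ms)$, which has modulus at most 1. Hence $P_m=a_m+c_m[1-\lambda(1-Z(T_ms))]$ has positive real part. Taking generating functions, with $Q=\sum_{t\ge1}(q(t)-\delta)\lambda^t$, gives

$$\Phi(s)\,Q=-\frac{\alpha\delta\lambda}{s}\Big(\frac1{P_0}+\frac n{P_1}\Big),$$

where

$$\Phi(s)=s+\alpha Y_0(s)+\alpha nY_1(s),\qquad Y_m(s)=(1-s)^{\tau_m-1}\Big(\frac1{P_m(s)}-\frac s{a_m+c_m}\Big).$$

The right side of the equation for $Q$ is nonzero when $0<|\lambda|<1$, and $Q$ is analytic in the unit disc. So it suffices to choose $n$ and $\tau_1$ such that $\Phi$ has a zero with $0<|1-s|<1$.

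*An undamped limit.* Since (6) fails for every $M$, there are $u_k\in(0,1)$ such that

$$J_k=\int_{(u_k,1]}\frac{\nu(db)}b>0,\qquad\varepsilon_k=\frac{\nu(0,u_k]}{u_kJ_k}\to0.$$

Put $\theta_k=\max(\varepsilon_k^{1/2},1/k)$ and $\omega_k=\theta_ku_k$. Splitting the integral at $u_k$ gives

$$Z(\omega_ks)=\omega_kJ_k\,s\,\big(1+O(\theta_k)+O(\varepsilon_k/\theta_k)\big),$$

locally uniformly on $\operatorname{Re}s>0$.

The near user's parameters $c_0=2\kappa_3$ and $T_0=\kappa_2$ are fixed. For a constant $h>0$, choose

$$n=\Big\lceil\frac{\kappa_1}{c_0(1+T_0J_k)\omega_k^2}\Big\rceil,\qquad\tau_1=\lceil h/\omega_k\rceil.$$

Then $n\to\infty$, because $\omega_k\to0$ and $\omega_kJ_k\le\theta_k$. Substituting $c_1=\kappa_3\tau_1$ and $T_1=\kappa_2\tau_1$, we obtain

$$\frac{\Phi(\omega_ks)}{\omega_k}\longrightarrow\Psi_h(s)=s+\frac1s+\frac{\kappa_1e^{-hs}}{\kappa_3h\,Z(\kappa_2hs)},$$

locally uniformly on $\operatorname{Re}s>0$.

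*An unstable root.* Let $h\to\infty$ through odd multiples of $\pi$. Since $|Z(s)-1|\le1/|s|$ in the right half-plane,

$$h\,\Psi_h(\mathrm i+v/h)\longrightarrow2v-(\kappa_1/\kappa_3)e^{-v},$$

locally uniformly on $\operatorname{Re}v>0$. The limit has a positive real zero. By Hurwitz's theorem, some $\Psi_h$ has a zero $s_*$ with $\operatorname{Re}s_*>0$.

Fix this $h$. By Hurwitz's theorem again, for large $k$ there are points $s_k\to s_*$ with $\Phi(\omega_ks_k)=0$. Since $\omega_k\to0$, eventually $0<|1-\omega_ks_k|<1$. The corresponding network is therefore not stable. ∎

## 6 Related Works and Concluding Remarks

The closest work is that of Lin and Shroff [1, 2], from which we take the response (2), the link update (3) and the idea of an anchor. A similar exponential anchor appears in [3]. The convergence proof in [1] is for synchronous updates. Propositions 1–3 identify the change that makes the method work asynchronously under delay-proportional local tuning.

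For single-path problems, Low and Lapsley [4] proved asynchronous convergence with strongly concave utilities and a stepsize that depends on a common delay bound. Paganini, Wang, Doyle and Low [5] developed scalable laws and proved their local stability. Their extension to freely chosen utilities uses a common bound on round-trip times. Global single-path results appear in [6].

For multi-path problems, Kelly and Voice [7] and Han et al. [8] gave decentralized conditions for local stability under constant delays, with capacities replaced by penalty functions. Voice [9] treated dual algorithms with a modified, strictly concave objective. Feng [10] extended the Lyapunov–Krasovskii approach to a multi-path dual algorithm. Asynchronous methods in general optimization use, for example, common delay bounds [11, 12] or a regularized Lagrangian [13]. We know of no earlier result for (1) that combines exact optimality without strict concavity, global stability under time-varying delays, and gains inversely proportional to each user's own delay.

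Several of our tools have classical sources. A constant phase margin from a fractional integrator goes back to Bode [14], and power-law memory of gradients has been used in distributed optimization [15]. Summing monotonicity inequalities over pairs of times is the idea behind Zames–Falb multipliers [16]. Half-order time derivatives and cutoff functions come from the theory of parabolic equations; see [17] for the former. The selection of a nearest solution in Proposition 2 parallels Halpern's iteration [18].

Long memory has a cost. A direct implementation of (4) stores the user's past responses, and geometric convergence is lost. For example, take one user with utility $-(x-1)^2/2$ on $[0,2]$, initial rate 2, anchor age 1, and a link whose price stays zero. Then $x(t)-1\ge\frac{c}{1+c}m(t-1)$, which is not summable under (6). Proposition 3 shows that this cost is unavoidable for the anchors (4) under delay-proportional tuning. It does not exclude more conservative tunings or other link laws. We have not optimized $\kappa$, and measurement noise is not treated here.
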